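# Guaranteed Integration under a Kurtosis Bound When Size, Smoothness and Weights Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract** Call an integration algorithm *guaranteed* if it meets an absolute error tolerance $\varepsilon$ with probability $1-\alpha$ for every integrand of kurtosis at most $\kappa$. Simple Monte Carlo does this with order $\sigma^2/\varepsilon^2$ function values, where $\sigma^2$ is the unknown variance. We study how much better sampling can save, for $\kappa\ge3$ and $\alpha\le1/4$. On *each* nonconstant integrand $f$ in the class, every guaranteed algorithm has expected cost at least $[(\kappa-\operatorname{kurt}f)^{1/3}(\sigma/\varepsilon)^{4/3}-1]\log(1/(2\alpha))$. We construct a guaranteed algorithm from nested random digital nets that attains this bound as $\varepsilon\to0$, up to an arbitrarily small loss in the constant. It does so simultaneously for all integrands in the class whose Walsh coefficients are $4/3$-summable, and this summability exponent cannot be increased. We also prove a non-asymptotic cost bound for the whole class. The dimension may be infinite, and the algorithm is told neither the smoothness nor the coordinate weights. Cost means the number of function values.

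## 1 Introduction

Hickernell et al (n.d., 2013) showed that a bound on the kurtosis lets simple Monte Carlo choose its own sample size with a rigorous guarantee. Their manuscript asks whether such a guarantee is possible for randomized quasi-Monte Carlo, in infinite dimension, and with unknown coordinate weights. It also asks for upper and lower cost bounds in terms of the unknown size of the integrand. Kunsch et al (2019) raised a sharper form of the last question: can one algorithm cost about as little on a particular input as any guaranteed algorithm could on that input?

This article answers these questions for the original class of integrands, with function values as the measure of cost. Let $\kappa\ge3$ and $\alpha\le1/4$, and let $\hat f(k)$ denote the Walsh coefficients of $f$. Theorem 3 gives a guaranteed algorithm whose expected cost, in any dimension, is at most an absolute constant times

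$$\log(1/\alpha)\Big[\kappa+\kappa^{1/3}(\sigma/\varepsilon)^{4/3}+\sum_{k\ne0}\log\big(1+\hat f(k)^2/\varepsilon^2\big)\Big]. \tag{1}$$

Decay of the coefficients lowers the cost, but the guarantee does not depend on it.

If $\sum_k|\hat f(k)|^{4/3}<\infty$, then the middle term dominates as $\varepsilon\to0$. Theorems 1 and 4 identify the best possible leading term of the cost for each such integrand:

$$(\kappa-\operatorname{kurt}f)^{1/3}\,(\sigma/\varepsilon)^{4/3}\,\log\frac1{2\alpha}. \tag{2}$$

No guaranteed algorithm does better, even one designed for this particular $f$, and one algorithm comes arbitrarily close for all such $f$ at once. Dimension, smoothness and weights do not appear in (2).

## 2 Guaranteed Integration and Its Cost

### 2.1 The Integration Problem

Let $d\in\mathbb N\cup\{\infty\}$ and give $[0,1)^d$ the uniform distribution. For a Borel function $f$, write $\mu=\mu(f)$ for its mean and $\sigma^2$ for its variance. If $\sigma>0$, put $\operatorname{kurt}f=\|f-\mu\|_4^4/\sigma^4$. Fix $\kappa\ge3$ and $0<\alpha\le1/4$, and define the cone

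$$\mathscr C_\kappa=\{f\in\mathscr L_4:\|f-\mu\|_4^4\le\kappa\sigma^4\}.$$

An algorithm $A$ may be randomized, and may choose its nodes and its stopping time adaptively. It is *guaranteed* if

$$\operatorname{Prob}[|A(f,\varepsilon)-\mu(f)|\le\varepsilon]\ge1-\alpha\qquad\text{for all }f\in\mathscr C_\kappa,\ \varepsilon>0 .$$

The expected number of function values that it uses is $\operatorname{cost}(A,f,\varepsilon)$. Each value costs one unit, also when $d=\infty$. The letter $C$ denotes absolute constants, which may change from line to line.

Up to a null set, binary digits identify the cube with a countable product of copies of $\mathbb F_2$, with addition $\oplus$. The characters of this group are the Walsh functions $w_k$, indexed by the finitely supported $k\in\mathbb N_0^d$. They form an orthonormal basis of $\mathscr L_2$. Put

$$I(f,\varepsilon)=\sum_{k\ne0}\log\big(1+\hat f(k)^2/\varepsilon^2\big)\le\sigma^2/\varepsilon^2 .$$

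Termwise comparison shows that

$$I(f+u,\varepsilon)\le2I(f,\varepsilon)+2\|u\|_2^2/\varepsilon^2,\qquad I(f,\varepsilon/\lambda)\le\lambda^2I(f,\varepsilon)\quad(\lambda\ge1). \tag{3}$$

For $0<p<2$ and $t\ge0$ one has $\log(1+t^2)\le(2/p)t^p$. Dominated convergence therefore gives

$$\hat f\in\ell_p\quad\Longrightarrow\quad I(f,\varepsilon)=o(\varepsilon^{-p})\quad\text{as }\varepsilon\to0. \tag{4}$$

### 2.2 Limits of the Existing Theory

Kunsch et al (2019) improved the two-stage algorithm of Hickernell et al and showed that order $\varepsilon^{-2}$ is optimal for the worst integrand of a given size. This leaves open the cost for easier integrands.

Published error bounds for quasi-Monte Carlo rest on other assumptions.

- Hickernell and Jiménez Rugama (2016) require steady decay of the Walsh coefficients.
- Jain et al (2026) require known bounds on $f$. When the variance of an $n$-point replicate has order $n^{-\theta}$, their intervals from $N$ values have width of order $N^{-\theta/(\theta+1)}$.
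- Medians of random rules adapt to unknown smoothness (Pan 2024; Goda and Krieg 2024), but their error bounds contain an unknown norm. The quantile intervals of Pan (2025) are asymptotic and concern a class of infinitely differentiable integrands.
- The quasi-standard error examined by Hickernell et al (n.d.) can be badly misleading (Owen 2006).

Several tools used here are known. Approximation as a control variate, and lower bounds from random signs, go back to Bakhvalov (1959). Hidden spikes appear in Bahadur and Savage (1956), and Low (1997) showed that coverage over a large class limits performance at individual functions. Lemma 1 adapts the sketch of Charikar et al (2004) and the iterative refinement used in sparse Fourier transforms (Indyk and Kapralov 2014). Related Walsh algorithms are given by Scheibler et al (2015) and Ye et al (2026). Lemma 2 combines the median trick with a schedule in the spirit of Luby et al (1993).

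The main new device is the descent through nets in Section 4. It certifies an integral without approximating the integrand on the cube.

### 2.3 Illustrative Examples

Take $f(x)=x$ on $[0,1)$, with $\kappa=10$, $\alpha=0.05$ and $\varepsilon=10^{-5}$. The Central Limit Theorem suggests about $3.2\times10^9$ samples. The midpoint rule is exact with one. Theorem 1 shows that every guaranteed algorithm needs more than $4\times10^6$ on average.

Next consider a weighted Walsh space of mixed smoothness $s$, defined by

$$\sum_k\hat f(k)^2/\omega_k<\infty,\qquad\omega_k=\prod_{i:\,k_i>0}\gamma_ik_i^{-2s}.$$

Hölder's inequality gives

$$\sum_k|\hat f(k)|^{4/3}\le\Big(\sum_k\hat f(k)^2/\omega_k\Big)^{2/3}\prod_i\big(1+\gamma_i^2\,\zeta(4s)\big)^{1/3}.$$

Thus (2) applies to all nonconstant members of this space that lie in $\mathscr C_\kappa$, provided $s>1/4$ and $\sum_i\gamma_i^2<\infty$.

This includes the usual unanchored Sobolev space of first mixed derivatives with the same product weights. In one variable, Poincaré's inequality on dyadic intervals gives $\sum_{k\ge2^m}\hat f(k)^2\le4^{-m}\pi^{-2}\|f'\|_2^2$. Hence $\sum_kk\hat f(k)^2\le\|f'\|_2^2$, and tensor products give the embedding with $s=1/2$.

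## 3 A Lower Bound for Every Integrand

An integrand whose kurtosis is below $\kappa$ can receive a tall, thin spike and remain in the cone. A guaranteed algorithm has to look for that spike even when it is absent.

**Theorem 1.** *For every guaranteed algorithm $A$, every $f\in\mathscr C_\kappa$ with $\sigma>0$, and every $\varepsilon>0$,*

$$\operatorname{cost}(A,f,\varepsilon)\ge\Big[(\kappa-\operatorname{kurt}f)^{1/3}(\sigma/\varepsilon)^{4/3}-1\Big]\log\frac1{2\alpha}.$$

*Proof.* Put $\Delta=(\kappa-\operatorname{kurt}f)\sigma^4$. We may assume that the bracket is positive. Choose $p$ with $(\varepsilon^4/\Delta)^{1/3}<p<1$, and then $h$ with $hp>\varepsilon$ and $h^4p<\Delta$.

Let $X$ be uniform and let $Z$ be an independent Bernoulli($p$) variable. With $V=h^2p(1-p)$, the variables $f(X)\pm hZ$ have variance $\sigma^2+V$. Their fourth central moments are at most

$$\|f-\mu\|_4^4+6\sigma^2V+h^4p<\kappa\sigma^4+6\sigma^2V\le\kappa(\sigma^2+V)^2. \tag{5}$$

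Cut the cube into $m$ equal slabs along the first coordinate. Form a set $E$ by keeping each slab independently with probability $p$. For integrable $\psi$, the integral $\int_E\psi$ has mean $p\mu(\psi)$ and variance at most $\|\psi\|_1\max_{\rm slab}\int_{\rm slab}|\psi|$, which tends to zero as $m\to\infty$. So the first four moments of $f_\pm=f\pm h1_E$ converge in probability to those of $f(X)\pm hZ$. By (5), with probability tending to one, both $f_\pm$ lie in $\mathscr C_\kappa$ and their means differ by more than $2\varepsilon$.

Let $N$ be the number of nodes that $A$ uses on $f$. If all of them miss $E$, then the same random choices produce the same output on $f_+$ and $f_-$. For a set $E$ as above, that output fails for at least one of the two. The nodes therefore miss such an $E$ with probability at most $2\alpha$.

Average over $E$, let $m\to\infty$, and apply Jensen's inequality:

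$$(1-p)^{\mathbb EN}\le\mathbb E(1-p)^N\le2\alpha .$$

Since $-\log(1-p)\le p/(1-p)$, it follows that $\mathbb EN\ge(1/p-1)\log(1/(2\alpha))$. Now let $p$ decrease to $(\varepsilon^4/\Delta)^{1/3}$. □

## 4 Digital Nets with Guaranteed Error Estimation

### 4.1 Descending Through Nested Nets

First consider an integrand $F$ with $|F|\le\tau$. Let $\Pi_\tau$ denote clipping to $[-\tau,\tau]$.

For independent uniform points $X_0,\dots,X_m$, the nodes

$$X(i)=X_0\oplus i_1X_1\oplus\dots\oplus i_mX_m,\qquad i\in\mathbb F_2^m,$$

are uniform and pairwise independent. A *net* will mean an affine subspace $P$ of the index set $\mathbb F_2^m$, and $F$ is viewed on $P$ as $i\mapsto F(X(i))$. Write $Q_Pu$ for the average of $u$ over $P$, and $\|u\|_P^2=Q_P(u^2)$.

A function on $P$ is *$B$-sparse* if it is a linear combination of at most $B$ functions $(-1)^{\ell(i)}$ with $\ell$ affine. Restriction to a smaller net preserves this property. A combination of $B$ Walsh functions is $B$-sparse on every net.

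Let $P'$ be a uniformly random affine subspace of $P$ of a given size. Under a uniformly random affine parametrization, any two of its points are a sample without replacement from $P$. Hence

$$\mathbb E\,Q_{P'}u=Q_Pu,\qquad\operatorname{var}(Q_{P'}u)\le\|u\|_P^2/|P'|. \tag{6}$$

The algorithm starts from a net so large that its average is accurate, but it does not evaluate $F$ on all of it. It fits a sparse function $g$ on the net and checks the fit by sampling. A good fit allows a move to a much smaller net, by (6) applied to $F-g$. After a poor fit, more terms are allowed.

A $B$-sparse fit on a net of size $M$ takes order $B\log(M/B)$ values. The ratio $M/B$ falls as the fit improves, which is why no factor $\log(1/\varepsilon)$ multiplies the sum in (1).

**Algorithm D.** The inputs are

- the integrand $F$ and a bound $\tau\ge\sup|F|$,
- a number $v$ with $\|F\|_2\le v\le\tau$, and
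- a tolerance $\varepsilon>0$, with $\eta=\varepsilon/30$.

Let $m\ge0$ be the least integer with $2^m\ge v^2/\eta^2$, and draw $X_0,\dots,X_m$. Set $P=\mathbb F_2^m$, $B=1$, $g=0$ and $S=0$. While $|P|>B$, put

$$j=\log_2(|P|/B),\qquad M'=2^{\lfloor j/2\rfloor}B,\qquad\Theta=\eta^2M'/j,$$

and make the following *pass*.

a) If $B<\tau/(\varepsilon j^2)$, double $B$ and end the pass.

b) Compute a $B$-sparse update $g^+$ of $g$ on $P$ by Lemma 1 in the Appendix.

c) Average $(F-\Pi_\tau g^+)^2$ over $\lceil1600j^2\tau^2/\Theta\rceil$ independent uniform points of $P$. Add $\|g^+-\Pi_\tau g^+\|_P^2$, and call the result $\hat e$.

d) If $\hat e>\Theta$, double $B$. Otherwise *descend*: set $g=g^+$, draw a uniformly random affine subspace $P'\subset P$ of size $M'$, add $Q_Pg-Q_{P'}g$ to $S$, and replace $P$ by $P'$.

When $|P|=B$, return $Q_PF+S$.

Quantities that involve only $g$ or $g^+$ need no values of $F$. Every pass lowers $j$, so the algorithm terminates and no value of $j$ is repeated. Every descent at least halves $j$, so

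$$\sum_{\text{descents}}1/j\le2. \tag{7}$$

Probabilities within a pass are conditional on its past, including $X_0,\dots,X_m$.

### 4.2 Satisfying the Error Tolerance

In step c), let $e=\|F-g^+\|_P^2$, and let $\bar e$ be the conditional mean of $\hat e$. Since $|F|\le\tau$,

$$|F-g^+|=|F-\Pi_\tau g^+|+|\Pi_\tau g^+-g^+| ,$$

and so $\bar e\le e\le2\bar e$. Each sampled term lies in $[0,4\tau^2]$ and has variance at most $4\tau^2\bar e$. By Chebyshev's inequality, $|\hat e-\bar e|\le\frac12\max(\bar e,\Theta)$ except with probability $1/(100j^2)$. Summing over $j$, with probability at least $0.983$ every test satisfies

$$\hat e\le\Theta\ \Longrightarrow\ e\le4\Theta,\qquad\qquad\hat e>\Theta\ \Longrightarrow\ e>\Theta/2. \tag{8}$$

If $P_0$ is the initial net, then the error of the output telescopes to

$$\big(Q_{P_0}F-\mu(F)\big)+\sum_{\text{descents}}(Q_{P'}-Q_P)(F-g). \tag{9}$$

Multiply each term of the sum by the indicator of $\{e\le4\Theta\}$, which is determined before $P'$ is drawn. This changes nothing when (8) holds. By (6), the modified terms are martingale differences with conditional variances at most $4\Theta/M'=4\eta^2/j$.

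The first term of (9) has mean zero and variance at most $\eta^2$. By (7), the modified error has second moment at most $9\eta^2=\varepsilon^2/100$. Thus the probability that (8) holds and the error exceeds $\varepsilon$ is at most $0.01$.

### 4.3 Cost of the Algorithm

The cost is controlled by showing that $B$ is doubled only when the Walsh coefficients of $F$, or step a), call for it. Three further events are needed.

*The current fit stays moderate.* We require throughout that

$$\|F-g\|_P^2\le\varepsilon^2|P|. \tag{10}$$

By Markov's inequality, this fails initially with probability at most $1/900$. After a descent with $e\le4\Theta$, it fails with probability at most $4/(900j)$. Doubling $B$ does not affect it. By (7), these probabilities sum to at most $0.01$.

*The updates succeed.* Let $s$ be the minimum of $\|F-h\|_P^2$ over $B$-sparse $h$. Under (10), Lemma 1 gives $e\le10s+W$ with $W\ge0$ and $\mathbb EW\le2^{-j-22}\varepsilon^2B$. Also $\Theta\ge\varepsilon^2B/1800$, because $2^{\lfloor j/2\rfloor}\ge j/2$. So $W>\Theta/4$ has probability at most $7200\cdot2^{-j-22}$, and these probabilities sum to less than $0.002$. Outside these events, (8) shows that a doubling in step d) implies

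$$s>\Theta/40. \tag{11}$$

*The nets inherit the decay of the coefficients.* Put $t_k=|\hat F(k)|/\varepsilon$, including $k=0$. For $J=1,2,4,\dots$, let

$$H_J=\{k:t_k^2>2^{J/4}\},\qquad r_J=F-\sum_{k\in H_J}\hat F(k)w_k .$$

Along the nets visited, $\|r_J\|_P^2$ is a nonnegative martingale with mean $\|r_J\|_2^2$. By the maximal inequality, except with probability $\sum_J1/(200J)=0.01$, all visited nets and all $J$ satisfy

$$\|r_J\|_P^2\le200J\varepsilon^2\sum_{k\notin H_J}t_k^2. \tag{12}$$

The exceptional events of this subsection and the previous one have total probability below $0.05$. Assume that none occurs, and consider a doubling with $J\le j<2J$.

If it occurs in step a), then $B<\tau/(\varepsilon J^2)$. If it occurs in step d), then either $B<|H_J|$ or $s\le\|r_J\|_P^2$. In the last case, (11) and (12) give

$$B\le CJ^22^{-J/2}\sum_{k\notin H_J}t_k^2\le C2^{-J/4}\sum_{k\notin H_J}t_k^2 .$$

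In all cases,

$$B\le B_J:=\frac{\tau}{\varepsilon J^2}+C\sum_k\min(1,2^{-J/4}t_k^2).$$

The values of $B$ at different doublings are distinct powers of two. Therefore

$$\sum_{\text{doublings}}jB\le4\sum_JJB_J\le C\Big[\frac\tau\varepsilon+\sum_k\log(1+t_k^2)\Big]. \tag{13}$$

The last step uses $\sum_JJ\min(1,2^{-J/4}t^2)\le C\log(1+t^2)$, which is immediate for $t\le1$. For $t>1$, the terms with $J\le16\log_2t$ sum to at most $32\log_2t$, and the others sum to at most $\sum_JJ2^{-J/8}$. The term $k=0$ in (13) is at most $2\tau/\varepsilon$.

It remains to count function values. Step b) uses at most $CjB$ of them. Passes with the same $B$ are consecutive, and $j$ at least halves from one to the next. If such a group begins at $j$, then its updates, together with the final average if that follows, cost at most $C(j+1)B$. Each group after the first is opened by a doubling with parameters $B/2$ and $j+1$, so (13) pays for it. The first group costs at most $C(m+1)\le C(1+\tau/\varepsilon)$.

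Finally, step c) is reached only if $B\ge\tau/(\varepsilon j^2)$. It then uses at most $1+Cj^52^{-j/2}\tau/\varepsilon$ values. The sum over $1\le j\le m$ is at most $C(1+\tau/\varepsilon)$. This proves the first statement below, and Lemma 2 gives the second.

**Theorem 2.** *Suppose that $|F|\le\tau$ and $\|F\|_2\le v\le\tau$. With probability at least $0.95$, Algorithm D returns a value within $\varepsilon$ of $\mu(F)$ and uses at most $C[1+\tau/\varepsilon+I(F,\varepsilon)]$ function values.*

*For $0<\gamma\le1/4$, its amplification by Lemma 2 meets the tolerance with probability at least $1-\gamma$, at expected cost at most $C\log(1/\gamma)[1+\tau/\varepsilon+I(F,\varepsilon)]$.*

For integrands with known bounds and absolutely summable Walsh coefficients, the cost is thus $O(1/\varepsilon)$.

### 4.4 From Bounded Integrands to Bounded Kurtosis

The kurtosis bound supplies a level at which $f$ can safely be clipped. For $f\in\mathscr C_\kappa$, the sample mean $c$ and sample variance $\hat v$ of $n\ge3$ independent values are unbiased and satisfy

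$$\operatorname{var}(c)=\sigma^2/n,\qquad\operatorname{var}(\hat v)=\frac1n\Big(\|f-\mu\|_4^4-\frac{n-3}{n-1}\sigma^4\Big)\le\frac{\kappa\sigma^4}n; \tag{14}$$

see Hickernell et al (n.d., Theorem 6).

**Theorem 3.** *Given $\kappa\ge3$, $0<\alpha\le1/4$ and $\varepsilon>0$, define a basic run as follows.*

a) *Compute $c$ and $\hat v$ from $\lceil200\kappa\rceil$ independent values. Put $\hat\sigma^2=2\hat v$ and $\tau=(32\kappa\hat\sigma^4/\varepsilon)^{1/3}$.*

b) *Apply Algorithm D to $F=\Pi_\tau(f-c)$, with $v=\min(\tau,2\hat\sigma)$ and tolerance $\varepsilon/2$. Add $c$ to the result.*

*Let $A_0$ be the amplification of this run by Lemma 2, with $\gamma=\alpha$. Then $A_0$ is guaranteed. For every $d\le\infty$ and $f\in\mathscr C_\kappa$,*

$$\operatorname{cost}(A_0,f,\varepsilon)\le C\log(1/\alpha)\big[\kappa+\kappa^{1/3}(\sigma/\varepsilon)^{4/3}+I(f,\varepsilon)\big]. \tag{15}$$

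*Proof.* If $\sigma=0$, then the basic run is almost surely exact and costs at most $C\kappa$. Let $\sigma>0$. By (14) and Chebyshev's inequality, with probability at least $0.97$ we have $|c-\mu|\le\sigma$ and $\sigma^2\le\hat\sigma^2\le3\sigma^2$. On this event $\|F\|_2\le v$ and $\|f-c\|_4^4\le16\kappa\sigma^4$.

The clipped part $u=f-c-F$ satisfies $|u|\le(f-c)^4/\tau^3$ and $u^2\le(f-c)^4/\tau^2$. Hence

$$\|u\|_1\le\varepsilon/2,\qquad\|u\|_2^2\le\varepsilon\tau/2 .$$

The first inequality bounds the bias. The second, with (3), gives $I(F,\varepsilon/2)\le C[I(f,\varepsilon)+\tau/\varepsilon]$. Moreover $\tau/\varepsilon\le C\kappa^{1/3}(\sigma/\varepsilon)^{4/3}$.

By Theorem 2, with probability greater than $7/8$ the basic run meets the tolerance and costs at most $C$ times the bracket in (15). Lemma 2 completes the proof. □

By Young's inequality, the bracket in (15) is at most $2(\kappa+\sigma^2/\varepsilon^2)$. So even for rough integrands, $A_0$ keeps the order of cost of simple Monte Carlo.

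## 5 Attaining the Lower Bound

### 5.1 The Sharp Constant

When $I(f,\varepsilon)=o(\varepsilon^{-4/3})$, integrating the clipped function is cheap, and nearly all the effort can go into the search for a spike. Two refinements then produce the constant in (2). The fourth moment already observed is deducted from what a spike could carry. The output is also shifted at random, which replaces $\log(1/\alpha)$ by $\log(1/(2\alpha))$.

Choose $\delta\in\{1/4,1/5,\dots\}$, and put

$$\gamma=\delta^2\alpha,\qquad\alpha'=\alpha-4\gamma,\qquad T=\log\frac1{2\alpha'}\ge\log2,\qquad\varepsilon'=(1-\delta)\varepsilon .$$

The *fast branch* has four steps, each using fresh random numbers.

a) Compute $c$ and $\hat v$ from $\lceil2\kappa/(\delta^2\gamma)\rceil$ independent values. Abandon the branch if $\hat v=0$. Otherwise put

$$\hat\sigma^2=\frac{\hat v}{1-\delta},\qquad\tau=\delta^2(\hat\sigma^4/\varepsilon)^{1/3},\qquad\tau'=\min\big(\tau,\ \hat\sigma(\hat\sigma/\varepsilon)^{1/10}\big).$$

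b) Let $\hat m$ be the average of $(f-c)^41\{|f-c|\le\tau'\}$ over $n'=\lceil\hat\sigma/\varepsilon\rceil$ independent points. Put

$$D=\max\big(0,\ (\kappa^{1/4}+\delta)^4\hat\sigma^4-\hat m+\tau'^4/\sqrt{\gamma n'}\big).$$

c) Estimate the mean of $F=\Pi_\tau(f-c)$ by the amplified algorithm of Theorem 2, with $v=\min(\tau,2\hat\sigma)$, tolerance $\delta\varepsilon$ and uncertainty $\gamma$. Call the result $\tilde\mu$.

d) Evaluate $f$ at $n=\lceil TD^{1/3}\varepsilon'^{-4/3}\rceil$ independent points. Abandon the branch if $|f-c|>\tau$ at any of them. Otherwise return $c+\tilde\mu+\varepsilon'Z$. Here $Z$ is drawn from the density proportional to $e^{-4T|z|/3}$ on $\mathbb R$ and then clipped to $[-1,1]$.

The *safe branch* is an independent run of the algorithm of Theorem 3 with uncertainty $\gamma$.

The algorithm $A_\delta$ gives one evaluation to the safe branch after every $1/\delta$ evaluations of the fast branch, and returns the first answer produced. If the fast branch is abandoned, then the safe branch continues alone.

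**Theorem 4.** *Let $\kappa\ge3$ and $0<\alpha\le1/4$. The algorithm $A_\delta$ is guaranteed, and satisfies (15) with $\delta^{-1}\log(1/\gamma)$ in place of $\log(1/\alpha)$.*

*Suppose that $f\in\mathscr C_\kappa$ has $\sigma>0$ and $I(f,\varepsilon)=o(\varepsilon^{-4/3})$, as holds whenever $\hat f\in\ell_{4/3}$. Then*

$$\limsup_{\varepsilon\to0}\frac{\operatorname{cost}(A_\delta,f,\varepsilon)}{(\sigma/\varepsilon)^{4/3}}\le\Big[(\kappa-\operatorname{kurt}f)^{1/3}+C(\delta\kappa)^{1/3}\Big]\log\frac1{2\alpha}. \tag{16}$$

*Proof.* Think of both branches as run to completion.

*The guarantee.* If $\sigma=0$, then the fast branch is almost surely abandoned, so let $\sigma>0$. By (14), except with probability $\gamma$,

$$|c-\mu|\le\delta\sigma,\qquad\sigma^2\le\hat\sigma^2\le\frac{1+\delta}{1-\delta}\sigma^2. \tag{17}$$

By Chebyshev's inequality, except with probability $\gamma$,

$$\Big|\hat m-\int_{|f-c|\le\tau'}(f-c)^4\Big|\le\frac{\tau'^4}{\sqrt{\gamma n'}}. \tag{18}$$

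Condition on outcomes of steps a)–c) that satisfy (17), (18) and $|\tilde\mu-\mu(F)|\le\delta\varepsilon$. The other outcomes have probability at most $3\gamma$. Since $\|f-c\|_4\le(\kappa^{1/4}+\delta)\hat\sigma$ and $\tau'\le\tau$,

$$\int_{|f-c|>\tau}(f-c)^4\le D .$$

Let $p$ be the measure of $\{|f-c|>\tau\}$, and write the clipping bias as $\mu-c-\mu(F)=\varepsilon'x$. Hölder's inequality gives $\varepsilon'|x|\le D^{1/4}p^{3/4}$, so $np\ge T|x|^{4/3}$. Step d) therefore returns an answer with probability at most $\exp(-T|x|^{4/3})$.

This answer can miss the tolerance only if $|Z-x|>1$. By symmetry take $x\ge0$, so that failure requires $Z<x-1$. For every real $y$,

$$\operatorname{Prob}[Z<y]\le\tfrac12e^{4Ty/3}.$$

For $y\le1$ this follows from the Laplace distribution function and $1-e^{-a}/2\le e^a/2$. For $y>1$ it follows from $T\ge\log2$.

Convexity gives $x^{4/3}\ge1+\frac43(x-1)$. Hence the conditional probability that the fast branch returns a wrong answer is at most

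$$\tfrac12\exp\big(\tfrac43T(x-1)-Tx^{4/3}\big)\le\tfrac12e^{-T}=\alpha'.$$

Including the safe branch, the total failure probability is at most $\alpha'+4\gamma=\alpha$.

*The cost.* Let $N_{\rm fast}$ and $N_{\rm safe}$ be the costs of the two branches. The total cost is always at most $(1+1/\delta)N_{\rm safe}$, which proves the non-asymptotic bound.

Let $G$ be the event that (17) and (18) hold and step d) returns an answer. Since the branches are independent,

$$\operatorname{cost}(A_\delta,f,\varepsilon)\le(1+\delta)\,\mathbb E[N_{\rm fast}1_G]+(1+1/\delta)\operatorname{Prob}[G^c]\,\mathbb EN_{\rm safe}. \tag{19}$$

Fix $f$ and $\delta$, let $\varepsilon\to0$, and write $R=(\sigma/\varepsilon)^{4/3}$. The estimates that follow are uniform over the $c$ and $\hat\sigma$ allowed by (17).

Steps a) and b) cost $o(R)$. Since $\tau'\to\infty$ and $f\in\mathscr L_4$, the integral of $(f-c)^4$ over $\{|f-c|>\tau'\}$ tends to zero. It follows that

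$$p=o(\tau^{-4})=o(1/R),\qquad\|f-c-F\|_2^2=o(\tau^{-2})=o(\varepsilon^2R).$$

By (3), $I(F,\delta\varepsilon)=o(R)$. Also $\tau/(\delta\varepsilon)\le C\delta R$. So the expected cost of step c) is at most $[C\delta\log(1/\gamma)+o(1)]R$.

The right side of (18) tends to zero, and $\|f-c\|_4\ge[(\operatorname{kurt}f)^{1/4}-\delta]\sigma$. Under (17) and (18), therefore,

$$D\le[\kappa-\operatorname{kurt}f+C\delta\kappa+o(1)]\,\sigma^4 .$$

In particular $np\to0$, and so $\operatorname{Prob}[G^c]\le2\gamma+o(1)$. Theorem 3 gives $\mathbb EN_{\rm safe}\le[C\kappa^{1/3}\log(1/\gamma)+o(1)]R$.

Substitution in (19) bounds the left side of (16) by

$$\frac{1+\delta}{(1-\delta)^{4/3}}\,T\,(\kappa-\operatorname{kurt}f+C\delta\kappa)^{1/3}+C\delta\kappa^{1/3}\log(1/\gamma).$$

Finally, $T\le\log(1/(2\alpha))+C\delta^2$ and $\delta\log(1/\gamma)\le C\delta^{1/3}\log(1/(2\alpha))$. These give (16). □

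### 5.2 Rougher Integrands

If $f\in\mathscr C_\kappa$ and $\hat f\in\ell_p$ with $4/3<p<2$, then Theorem 3 and (4) give cost $o(\varepsilon^{-p})$. The next theorem shows that this exponent is optimal. In particular, $\ell_{4/3}$ cannot be replaced by a larger $\ell_p$ in Theorem 4.

**Theorem 5.** *Let $4/3<p<2$. For every guaranteed algorithm $A$ there is an $f\in\mathscr C_3$ with $\hat f\in\ell_p$ such that*

$$\limsup_{\varepsilon\to0}\varepsilon^q\operatorname{cost}(A,f,\varepsilon)=\infty\qquad\text{for all }q<p .$$

*Proof.* For $i\ge1$ put $m_i=2^{i^2}$ and $h_i=2^{-i-4}m_i^{1/2-1/p}$. Let $s_i$ take a random sign on each of $m_i$ equal slabs, all signs being independent. For a fixed nonconstant Walsh function $w$, set

$$f=w+\sum_ih_is_i .$$

Since $\sum_ih_i\le1/16$, we have $7/8\le|f-\mu|\le9/8$, so $f\in\mathscr C_3$. Each $s_i$ has at most $m_i$ nonzero Walsh coefficients. Thus $\|\hat s_i\|_{\ell_p}\le m_i^{1/p-1/2}$, and $\hat f\in\ell_p$.

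Run $A$ with tolerance $\varepsilon_i=h_i/(8\sqrt{m_i})=2^{-i-7}m_i^{-1/p}$. Condition on its random choices, on all $s_l$ with $l\ne i$, and on the values that it observes.

If it stops after at most $m_i/2$ values, then at least $m_i/2$ signs of $s_i$ remain independent and unseen. Success requires their sum to lie in a specified interval of length $\sqrt{m_i}/4$. This has probability at most $(\sqrt{m_i}/8+1)(m_i/2)^{-1/2}$, which is below $1/4$ for large $i$.

Since $\alpha\le1/4$, the algorithm must use more than $m_i/2$ values with probability at least $2/3$, averaged over $f$. By the reverse Fatou lemma, there is an $f$ for which this probability exceeds $1/2$ for infinitely many $i$. For those $i$, $\operatorname{cost}(A,f,\varepsilon_i)\ge m_i/4$. The claim follows because $\varepsilon_i^qm_i\to\infty$. □

## 6 Questions

Several matters remain open.

- The constants here are large, and Algorithm D transforms arrays whose length has order $\sigma^2/\varepsilon^2$. Can the saving in function values be matched by a saving in arithmetic, with practical constants?
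- Can $\log(1+t^2)$ be replaced by $\min(1,t^2)$ in the definition of $I$? The two sums have the same order when the ordered coefficients decay like a power, but they can differ by a logarithmic factor in general.
- Is there an analogue for lattice rules and trigonometric coefficients? Algorithm D relies on the many subspaces of a digital net, whereas a cyclic group has few subgroups.
- What is the right cone, and the optimal cost, when a function value costs more as more coordinates are active?

## 7 Appendix of Useful Results

**Lemma 1 (Sparse update).** *Let $P$ be a net of size $2^jB$, where $j\ge1$ and $B$ is a power of two. Let $g$ be $B$-sparse, and let $s$ be the minimum of $\|F-h\|_P^2$ over $B$-sparse $h$. From $g$ and $32B(6j+41)$ values of $F$, one can compute a random $B$-sparse $g^+$ such that*

$$\|F-g^+\|_P^2\le10s+W,\qquad W\ge0,\qquad\mathbb EW\le2^{-2j-22}\|F-g\|_P^2 .$$

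*Proof.* Identify $P$ with a vector space over $\mathbb F_2$, with characters $\chi_k$. Let $a_k$ and $u_k$ be the coefficients of $F$ and of $u=F-g$. Let $H$ index $B$ largest $|a_k|$, so that $s=\sum_{k\notin H}a_k^2$. Let $U$ consist of $H$ and the frequencies of $g$. Then $|U|\le2B$ and $\sum_{k\notin U}u_k^2\le s$.

Put $L=2^\ell=32B$. A *trial* draws independent uniform $Y_0,\dots,Y_\ell\in P$. For every $k$ it averages $u\chi_k$ over the same $L$ points $Y_0+\sum_\nu i_\nu Y_\nu$, $i\in\mathbb F_2^\ell$. As an estimate of $u_k$, this average has error

$$\sum_{l\ne k}u_l\,\chi_{k+l}(Y_0)\,1\{\chi_{k+l}(Y_1)=\dots=\chi_{k+l}(Y_\ell)=1\}.$$

The terms are orthogonal because $Y_0$ is uniform, and each indicator has mean $1/L$. So the mean squared error is at most $\|u\|_P^2/L$.

The terms with $l\in U$ all vanish except with probability $2B/L=1/16$. The sum of the other terms has second moment at most $s/L$. Hence the squared error exceeds $\theta=s/(2B)$ with probability at most $1/8$.

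Make $2r+1$ independent trials, where $r=3j+20$, and let $\xi_k$ be the error of the median estimate of $u_k$. At least $r+1$ trials have absolute error at least $|\xi_k|$. Sum over the possible sets of $r+1$ trials. In each set, use one trial to bound $\xi_k^2$ and the other $r$ for their probability of exceeding $\theta$. This gives

$$\mathbb E\big[\xi_k^21\{\xi_k^2>\theta\}\big]\le\binom{2r+1}{r+1}8^{-r}\frac{\|u\|_P^2}L\le2^{-r}\frac{\|u\|_P^2}L .$$

There are $2^jB$ frequencies, so $W=5\sum_k\xi_k^21\{\xi_k^2>\theta\}$ satisfies the stated bound on its mean.

Add the medians to the coefficients of $g$, obtaining $\tilde a_k=a_k+\xi_k$. Let $K$ index $B$ largest $|\tilde a_k|$, and set $g^+=\sum_{k\in K}\tilde a_k\chi_k$. Since $\sum_{H\setminus K}\tilde a_k^2\le\sum_{K\setminus H}\tilde a_k^2$,

$$\sum_{H\setminus K}a_k^2\le2\sum_{K\setminus H}\tilde a_k^2+2\sum_{H\setminus K}\xi_k^2\le4s+4\sum_{H\cup K}\xi_k^2 .$$

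Therefore

$$\|F-g^+\|_P^2\le\sum_K\xi_k^2+s+\sum_{H\setminus K}a_k^2\le5s+5\sum_{H\cup K}\xi_k^2\le5s+10B\theta+W=10s+W .\qquad\square$$

**Lemma 2 (Amplification with unknown cost).** *Suppose that a randomized procedure always terminates and uses at least one function value. Suppose also that, with probability at least $7/8$, it returns a value within $\varepsilon$ of $\mu$ after at most $n$ function values. For $0<\gamma\le1/4$, independent copies can be combined, without knowledge of $n$, so as to meet the tolerance with probability at least $1-\gamma$ at expected cost at most $Cn\log(1/\gamma)$.*

*Proof.* For $\nu=1,2,\dots$, form a team of $K_\nu=4\lceil8\log(4^\nu/\gamma)\rceil$ copies. Its unfinished members take turns, one evaluation at a time. The team reports the median of the first $K_\nu/2$ answers.

Call the team *good* if more than three quarters of its copies would meet the tolerance within $n$ evaluations. By Hoeffding's inequality, it fails to be good with probability at most $e^{-K_\nu/32}\le4^{-\nu}\gamma$. A good team reports within $K_\nu n$ evaluations. Fewer than half of the answers that it uses are wrong, so its report meets the tolerance.

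Give the $t$th evaluation to team $\nu$ when $t$ is an odd multiple of $2^{\nu-1}$, and return the first report. This report can be wrong only if some team is not good, which has probability less than $\gamma$.

If team $\nu$ is good, then the total cost is at most $2^\nu K_\nu n$. Some team is good almost surely, and the first good team has index $\nu$ with probability at most $4^{1-\nu}$. The expected cost is therefore at most

$$\sum_{\nu\ge1}4^{1-\nu}2^\nu K_\nu n\le Cn\log(1/\gamma).\qquad\square$$

## References

Bahadur RR, Savage LJ (1956) The nonexistence of certain statistical procedures in nonparametric problems. Ann Math Statist 27:1115–1122

Bakhvalov NS (1959) On the approximate calculation of multiple integrals. English translation (2015): J Complexity 31:502–516

Charikar M, Chen K, Farach-Colton M (2004) Finding frequent items in data streams. Theoret Comput Sci 312:3–15

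Goda T, Krieg D (2024) A simple universal algorithm for high-dimensional integration. arXiv:2411.19164

Hickernell FJ, Jiang L, Liu Y, Owen AB (n.d.) Monte Carlo algorithms where the integrand size is unknown. Manuscript

Hickernell FJ, Jiang L, Liu Y, Owen AB (2013) Guaranteed conservative fixed width confidence intervals via Monte Carlo sampling. In: Monte Carlo and Quasi-Monte Carlo Methods 2012. Springer. arXiv:1208.4318

Hickernell FJ, Jiménez Rugama LA (2016) Reliable adaptive cubature using digital sequences. In: Monte Carlo and Quasi-Monte Carlo Methods (MCQMC 2014). Springer

Indyk P, Kapralov M (2014) Sample-optimal Fourier sampling in any constant dimension. In: Proc 55th IEEE Symposium on Foundations of Computer Science

Jain A, Hickernell FJ, Owen AB, Sorokin AG (2026) Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. arXiv:2504.18677

Kunsch RJ, Novak E, Rudolf D (2019) Solvable integration problems and optimal sample size selection. J Complexity 53:40–67

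Low MG (1997) On nonparametric confidence intervals. Ann Statist 25:2547–2554

Luby M, Sinclair A, Zuckerman D (1993) Optimal speedup of Las Vegas algorithms. Inform Process Lett 47:173–180

Owen AB (2006) On the Warnock–Halton quasi-standard error. Monte Carlo Methods Appl 12:47–54

Pan Z (2024) Automatic optimal-rate convergence of randomized nets using median-of-means. Preprint

Pan Z (2025) Quasi-Monte Carlo confidence intervals using quantiles of randomized nets. arXiv:2504.19138

Scheibler R, Haghighatshoar S, Vetterli M (2015) A fast Hadamard transform for signals with sublinear sparsity in the transform domain. IEEE Trans Inform Theory 61:2115–2132

Ye Z, Wang X, Pan Z (2026) Universal $L^2$-approximation using median digital-net algorithms. arXiv:2606.14264
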